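\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\bff}{\mathbf f}
\newcommand{\bq}{\mathbf q}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bone}{\mathbf 1}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\bve}{\boldsymbol\varepsilon}
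\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}

\title{\bf A Short Consistency Proof for Sparse-Group Factor Analysis of High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero loadings make the factors of a high-dimensional time series easier to interpret. \citet{wangliu2025} proposed an estimator with individual and group zeros, and stated a theorem on its convergence rate and support recovery. We give a short, self-contained proof of both conclusions. It rests on one algebraic identity for the estimated loading space and one quadratic form that absorbs the normalization constraint. It needs no coherence condition and no lower bound on the group tuning parameter, and it removes a factor $\sqrt{\log p}$ from the rate for sparse loadings. Read literally, the original statement is false, so we repair three of its hypotheses. Gaussian examples show that the conclusion fails if any one of the repairs is left out.
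\end{abstract}

\section{Introduction}

Large panels of economic and financial series are often driven by a few latent factors. When the noise has no serial dependence, the loading space can be recovered from lagged autocovariances \citep{lam2011,lam2012}. To interpret the factors one must also choose a basis of this space. \citet{liuwang2025} chose the sparsest basis, which need not be orthogonal, and estimated its columns one at a time with the minimax concave penalty (MCP) of \citet{zhang2010}. \citet{wangliu2025} added a group penalty. Their Theorem 1, which gives the rate of the resulting estimator and the recovery of its zeros, is the subject of this paper.

These two papers are the closest earlier work. \citet{wangliu2025} show that an oracle estimator is a local minimizer by truncating and renormalizing each competitor, with separate arguments for the first column and the later ones. They take the main estimates from \citet{liuwang2025}: an entrywise bound for the estimated projector, the rate of the oracle estimator, and a comparison of losses for the later columns. The oracle rate is stated under a coherence condition of the kind used in two-to-infinity perturbation theory \citep{cape2019}. More recently, \citet{whf2026} expanded the same type of projector for a testing problem, assuming bounded coherence, geometric mixing and a bounded noise spectrum. None of these results is used here.

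Our contributions are as follows. (1) We replace the imported estimates by a single identity (Lemma \ref{lem:alg}). It shows that the error in the loading space is, to first order, a weighted sum of the noise vectors. (2) We subtract the Lagrange multiplier from the loss. The resulting quadratic form gives the rate in one inequality and local minimality in another, for every column and without renormalizing competitors. The penalty on the zero groups enters only through its sign. (3) We show that the original statement cannot be proved word for word. Its separation condition ignores the later columns, its signal condition has no margin, and it asks only for zero correlation between the factors and the noise. We strengthen these three hypotheses, drop several others, and obtain a sharper conclusion.

Several ingredients are classical. Exhibiting the oracle estimator as a local minimizer is the usual strategy for concave penalties \citep{fan2001,kim2008}, and we share it with \citet{wangliu2025}. Lemma \ref{lem:alg} is an elementary form of the bound of \citet{wedin1972} and of the first-order expansion of a spectral projector; see \citet{xia2021}. Reading entrywise bounds from the linear term is the viewpoint of \citet{abbe2020}. The shift by a multiplier is familiar from trust-region problems \citep{more1983}, and the exponential bound in Lemma \ref{lem:prob} is a standard supermartingale argument \citep{delapena2004}.

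Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimator. Section \ref{sec:theory} states the theorem and compares its conditions with the original ones. Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:con} concludes. The whole proof is in Appendices \ref{app:proof} and \ref{app:lemmas}, and it does not depend on Section \ref{sec:ex}.

\section{Model}\label{sec:model}

We begin with notation. For a matrix $\bZ$, we write $\cM(\bZ)$ for its column space, $\|\bZ\|_2$ for its spectral norm, $\|\bZ\|_{\min}$ for its smallest nonzero singular value and $\bZ^+$ for its Moore--Penrose inverse. For $\cV\subset\{1,\dots,p\}$, $\R^{\cV}$ is the space of vectors in $\R^p$ that vanish outside $\cV$. For a vector or matrix $\bZ$, we obtain $\bZ_{[\cV]}$ by setting the rows outside $\cV$ to zero, and $\bZ_{[-\cV]}=\bZ-\bZ_{[\cV]}$. A vector or matrix is $O_p(a_n)$ if its norm $\|\cdot\|_2$ is. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity, and $a_n\gg b_n$ if $a_n/b_n\to\infty$.

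The observations are
\[
\bx_t=\bA\bff_t+\bve_t\in\R^p,\qquad t=1,\dots,n,
\]
where the number of factors $r$ is fixed and known. Among all bases of the loading space, $\bA=(\ba_1,\dots,\ba_r)$ has the fewest nonzero entries, and $m$ is their number. Let $\bS=(\bs_1,\dots,\bs_r)$ be the Gram--Schmidt orthonormalization of $\bA$. The target is $\bQ=(\bq_1,\dots,\bq_r)$, where
\[
\bq_i=\frac{\ba_i}{\|\bB_i^0\ba_i\|_2},\qquad \bB_i^0=\bI-\sum_{k<i}\bs_k\bs_k^\top .
\]
Since $\bB_i^0\ba_i$ is a combination of the columns of $\bA$ in which $\ba_i$ has coefficient one,
\begin{equation}\label{eq:q}
\bB_i^0\bq_i=\bs_i,\qquad \|\bq_i\|_2\le\|\bA\|_2/\|\bA\|_{\min}.
\end{equation}
Let $\cV_i$ be the support of $\bq_i$ and $\cT=\bigcup_i\cV_i$, so that $|\cT|\le m$ and $\cM(\bA)\subset\R^{\cT}$. Each column has a known partition $\mathcal G_i$ of $\{1,\dots,p\}$ into groups. The numbers and sizes of the groups are unrestricted.

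\section{Estimation}\label{sec:est}

\subsection{The standard estimation method}

For a fixed $h_0$ and $1\le h\le h_0$, let
\[
\hat\bSigma_x(h)=\frac1{n-h}\sum_{t=1}^{n-h}\bx_t\bx_{t+h}^\top,\qquad \bSigma_x(h)=\E\hat\bSigma_x(h),
\]
and define $\hat\bSigma_f(h)$ and $\bSigma_f(h)$ in the same way from $\bff_t$. We place the lags side by side:
\[
\hat\bY=\big(\hat\bSigma_x(1),\dots,\hat\bSigma_x(h_0)\big),\qquad \bY=\E\hat\bY,\qquad \bM=\bY\bY^\top .
\]
The estimator $\hat\bS$ of \citet{lam2011} consists of $r$ leading orthonormal eigenvectors of $\hat\bY\hat\bY^\top$. We work with the projectors
\[
\bN=\bI-\bS\bS^\top,\qquad \hat\bN=\bI-\hat\bS\hat\bS^\top .
\]

\subsection{Estimation with sparse group structure}

For $x\ge0$, the MCP is $\cP_\gamma(x,\lambda)=\gamma\lambda^2/2-(\gamma\lambda-x)_+^2/(2\gamma)$, with $\gamma=3$. It is nonnegative, is constant for $x\ge\gamma\lambda$, and is at least $\lambda x/2$ for $x\le\gamma\lambda$. The penalty for column $i$ is
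\[
\Pi_i(\bv)=\sum_{j=1}^p\cP_\gamma(|v_j|,\lambda_1)+\sum_{g\in\mathcal G_i}\cP_\gamma\big(\|\bv_{[g]}\|_2,\sqrt{|g|}\,\lambda_2\big).
\]
For $i=1,\dots,r$ in turn, put $\bB_i=\bI-\sum_{k<i}\tilde\bs_k\tilde\bs_k^\top$, obtain $\hat\bq_i$ from the problem
\begin{equation}\label{eq:obj}
\text{minimize}\quad F_i(\bv)=\|\hat\bN\bB_i\bv\|_2^2+\Pi_i(\bv)\quad\text{subject to}\quad\|\bB_i\bv\|_2=1,
\end{equation}
and set $\tilde\bs_i=\bB_i\hat\bq_i$. The $\tilde\bs_k$ are orthonormal, so $\bB_i$ is an orthogonal projector. Problem \eqref{eq:obj} is that of \citet{wangliu2025}, because $\frac12\|\hat\bS\hat\bS^\top-\bs\bs^\top\|_F^2=\|\hat\bN\bs\|_2^2+(r-1)/2$ for every unit vector $\bs$.

\begin{remark}
As in the proof of \citet{wangliu2025}, the result concerns local minimizers of \eqref{eq:obj}. Example 3 shows that it does not hold for global minimizers.
\end{remark}

\section{Theoretical properties}\label{sec:theory}

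We let $n,p\to\infty$ under the following conditions, with constants that do not depend on $n$ or $p$.

\begin{enumerate}
\renewcommand{\labelenumi}{\textbf{(A\arabic{enumi})}}
\item The process $\{\bff_t\}$ is $\alpha$-mixing, and $\sum_{t\ge1}\alpha(t)^{1-2/\nu}\le C$ for some $\nu>2$.
\item $\E|f_{t,i}|^{2\nu}\le C$ for all $t$ and $i$.
\item Given the factor process, the vectors $\bve_t$ are independent, and $\E(e^{a\varepsilon_{t,j}}\mid\{\bff_s\})\le e^{\sigma^2a^2/2}$ for all $t$, $j$ and real $a$.
\item $\|\bA\|_2^2\asymp\|\bA\|_{\min}^2\asymp m^{1-\delta}$ for some $\delta\in[0,1]$.
\item $\bM$ has $r$ nonzero eigenvalues, each at least $c\,m^{2-2\delta}$, where $c>0$.
\item For some $\theta\in(0,1]$ and every $i$, all nonzero singular values of $\bS_{[-\cV_i]}$ are at least $\theta$.
\end{enumerate}

We compare these with Conditions (C1)--(C8) of \citet{wangliu2025}. Conditions (A1) and (A2) are (C1) and (C2), and (A4) is part of (C4). Condition (A5) is (C5), read uniformly in $n$ and $p$, without the requirement of distinct eigenvalues. For a fixed stationary factor process its lower bound is automatic: if $\bM$ has rank $r$, then $\sum_h\bSigma_f(h)\bSigma_f(h)^\top$ is positive definite, and $\|\bM\|_{\min}$ is at least $\|\bA\|_{\min}^4$ times its smallest eigenvalue.

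Conditions (A3) and (A6) are the first two repairs. Condition (A3) imposes the noise assumptions of (C3) and (C6) conditionally on the factors. It covers centered, serially independent sub-Gaussian noise that is independent of the factors, and it allows any cross-sectional dependence. Condition (C7) requires the bound in (A6) for the matrix $(\bs_1,\dots,\bs_{i-1})$, whereas we require it for all of $\bS$.

The minimal signals are
\[
b_1=\min_i\min_{j\in\cV_i}|q_{ij}|,\qquad
b_2=\min_i\ \min_{g\in\mathcal G_i:\ g\cap\cV_i\ne\emptyset}|g|^{-1/2}\|\bq_{i[g]}\|_2,
\]
and the rate of \citet{wangliu2025} is
\[
\tau=\begin{cases}
\max\big(m^{2\delta-2}p^2n^{-1/2},\,m^\delta\big)\sqrt{(\log p)/n}&\text{if } m=o(p),\\
p^\delta n^{-1/2}&\text{if } m\asymp p.
\end{cases}
\]
They write the second case as $m=O(p)$. The third repair is that their inequalities $b_1>\gamma\lambda_1$ and $b_2>\gamma\lambda_2$ must hold with a margin larger than $\tau$. Margins are customary for concave penalties; see, for example, \citet{cui2026}. Any tuning parameters allowed by the original theorem have this margin after multiplication by any fixed number in $(0,1)$. Define
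\[
\rho=\frac{m^{2\delta-2}p^2}{n}+\frac{m^\delta}{\sqrt n},\qquad
R=\min\Big(\frac{\lambda_1}8,\ b_1-\gamma\lambda_1,\ b_2-\gamma\lambda_2\Big).
\]

\begin{theorem}\label{thm}
Assume (A1)--(A6) and $\tau=o(1)$. Let $\lambda_1\gg\tau$ and $\lambda_2\ge0$ satisfy $b_1-\gamma\lambda_1\gg\tau$ and $b_2-\gamma\lambda_2\gg\tau$. With probability tending to one, for $i=1,\dots,r$ in turn, problem \eqref{eq:obj} has a local minimizer $\hat\bq_i$ that is its unique minimizer among the feasible points within distance $R$ of $\bq_i$. The matrix $\hat\bQ=(\hat\bq_1,\dots,\hat\bq_r)$ and the supports $\hat\cV_i$ of its columns satisfy
\[
\|\hat\bQ-\bQ\|_2=O_p(\rho)=O_p(\tau),\qquad
P\big(\hat\cV_i=\cV_i\text{ for } i=1,\dots,r\big)\to1 .
\]
\end{theorem}

The proof is in Appendix \ref{app:proof}. If $m\asymp p$, then $\rho\asymp\tau^2+\tau\asymp\tau$. If $m=o(p)$, then $\rho\le2\tau/\sqrt{\log p}$, which improves the original rate. Recovery of the supports implies recovery of the nonzero groups.

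\begin{remark}
The following original assumptions are not needed: $\lambda_2\gg\tau$, the ordering and comparability of the sizes $|\cV_i|$, bounded entries of $\bA$, distinct eigenvalues of $\bM$, sub-Gaussian factors, and the coherence condition (C8).
\end{remark}

\section{Counterexamples}\label{sec:ex}

Each example below satisfies (C1)--(C8) and the other printed hypotheses of Theorem 1 of \citet{wangliu2025}. Throughout, $h_0=1$, $\delta=0$, $m\asymp p$ and $n=p^6$, so that $\tau=p^{-3}$. Fix any constant $K$. Call $\bv$ \emph{accurate} if it is a local minimizer of \eqref{eq:obj} for $i=1$, has support $\cV_1$, and satisfies $\|\bv-\bq_1\|_2\le K\tau$. Examples 1, 2 and 4 each omit one repair, and in each the probability that an accurate vector exists tends to zero.

Examples 1--3 share a design. Let $p=9k$, and split the coordinates into blocks $I_1,\dots,I_5$ of sizes $k,k,2k,3k,2k$, with indicator vectors $\bone_1,\dots,\bone_5$. The groups are $I_1$, $I_2$, $I_3\cup I_5$ and $I_4$. For $0<\theta\le1/4$, put $b=\theta/\sqrt{3k}$ and
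\[
\bu=\frac{\bone_1-\bone_2}{\sqrt{2k}},\qquad \bw=\frac{\bone_4}{\sqrt{3k}},
\]
\[
\bq_1=b(\bone_1+\bone_2)+\sqrt{\frac{1-2\theta^2/3}{2k}}\,\bone_3,\qquad
\bq_2=\sqrt{1-\theta^2}\,\bu+\theta\bw .
\]
These orthonormal columns have $4k$ and $5k$ nonzero entries, and a combination involving both has at least $6k$. Thus $\bA=\sqrt p\,(\bq_1,\bq_2)$ is a sparsest basis. We have $b_1=b_2=b$ and $\|\bN\bu\|_2=\theta$. Condition (C7) holds because $\|\bq_{1[-\cV_2]}\|_2^2=1-2\theta^2/3$. Let $f_{t,l}=e_{t,l}+l\,e_{t-1,l}$ for $l=1,2$, and let $\bve_t=\xi_t\bw$, where all $e_{t,l}$ and $\xi_t$ are independent standard normal variables.

Here $\bY=p(\bq_1\bq_1^\top+2\bq_2\bq_2^\top)$, and (A1)--(A5) hold. Lemma \ref{lem:alg} and \eqref{eq:eta} give $\hat\bN=\bN+O_p(p^{-3})$ and
\[
\hat\bN\bq_1=-\frac{\sum_{t<n}\xi_tf_{t+1,1}}{(n-1)\sqrt p}\,\bN\bw+O_p(p^{-6}).
\]
The fraction, multiplied by $p^{7/2}$, converges in law to $N(0,2)$, and $\|\bN\bw\|_2^2=1-\theta^2$. Hence
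\begin{equation}\label{eq:lower}
p^4\|\hat\bN\bq_1\|_2\to\infty\quad\text{in probability}.
\end{equation}

Suppose that $\bv$ is accurate and that $\Pi_1$ attains its maximum over $\R^{\cV_1}$ at $\bv$. Then $\bv$ minimizes $\|\hat\bN\bv\|_2^2$ on the unit sphere of $\R^{\cV_1}$ locally, and therefore globally, since this is a Rayleigh quotient. With probability tending to one, $\hat\bY$ has rank at least two, so the plane $\cM(\hat\bS)$ lies in $\cM(\bq_1,\bu,\bw)$ and shares a line with the plane $\cM(\bq_1,\bu)$. The minimum is then zero, so
\begin{equation}\label{eq:flat}
\hat\bN\bv=\bzero,\qquad \bv\in\cM(\bq_1,\bu).
\end{equation}

\subsection{Example 1: separation from the later columns}

Take $\theta=1/p$ and $\lambda_1=\lambda_2=p^{-2}$. Then $b\asymp p^{-3/2}$, and only (A6) fails among our hypotheses. The penalty is maximal at any accurate $\bv$, so \eqref{eq:flat} gives
\[
\|\hat\bN\bq_1\|_2=\|\hat\bN(\bq_1-\bv)\|_2\le\big(\theta+\|\hat\bN-\bN\|_2\big)K\tau=O_p(p^{-4}).
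\]
By \eqref{eq:lower}, this has probability tending to zero.

\subsection{Example 2: the margin}

Take $\theta=1/4$, so that (A1)--(A6) hold, and let $\lambda_1=p^{-2}$ and $\gamma\lambda_2=b-p^{-5}$. Near $\bq_1$ in $\R^{\cV_1}$, the penalty equals its maximum plus
\[
-\frac1{2\gamma}\sum_{l=1,2}\big(\sqrt k\,\gamma\lambda_2-\|\bv_{[I_l]}\|_2\big)_+^2 .
\]
Suppose that one of these terms is nonzero at an accurate $\bv$. Move at unit speed along the great circle from $\bv$ towards $\bu$, whose initial tangent is $\bu+o(1)$. The loss has second derivative $2\theta^2+o_p(1)=1/8+o_p(1)$. A nonzero term has second derivative $-1/(2\gamma)+o(1)=-1/6+o(1)$, and a zero term cannot increase. This contradicts local minimality. So both terms vanish, and \eqref{eq:flat} gives $\bv=\sqrt{1-t^2}\,\bq_1+t\bu$. Their vanishing also forces $|t|\le\sqrt{2k}\,p^{-5}$. Then $\|\hat\bN\bq_1\|_2\le\|\bq_1-\bv\|_2\le p^{-4}$, which \eqref{eq:lower} excludes.

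The same happens if $\lambda_1$ and $\lambda_2$ are exchanged. An accurate $\bv$ then satisfies the Lagrange equations
\[
2(1-\mu)v_j+(\gamma\lambda_1-v_j)_+/\gamma=2(\hat\bS\hat\bS^\top\bv)_j,\qquad j\in\cV_1 .
\]
Multiplying by $v_j$ and summing shows that $\mu=o_p(1)$. The left side is therefore strictly increasing in $v_j$. The right side is constant on blocks, so $\bv$ is too. On such vectors the individual penalty on $I_1$ and $I_2$ equals the group penalty with the same tuning parameter, and the preceding argument applies.

\subsection{Example 3: global minimizers}

Take $\theta=1/4$ and $\lambda_2=2\lambda_1=2p^{-2}$, so that Theorem \ref{thm} applies. Counting nonzero entries and groups gives $\Pi_1(\bq_1)-\Pi_1(\bq_2)=3\gamma k\lambda_1^2/2\asymp p^{-3}$, while $\|\hat\bN\bq_2\|_2^2=O_p(p^{-6})$. By \eqref{eq:pen}, with probability tending to one, $F_1(\bq_2)<\Pi_1(\bq_1)\le F_1(\bv)$ for every $\bv$ within distance $R$ of $\pm\bq_1$. No global minimizer is then that close.

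\subsection{Example 4: uncorrelated but dependent noise}

Let $r=1$ and $\lambda_1=\lambda_2=p^{-2}$, with the same blocks and groups. Put $\ba_1=\bone_1+\bone_2$ and $\mathbf c=(\bone_1-\bone_2)/2$. Let $f_t=e_t+e_{t-1}$ and $\bve_t=\xi e_{t+1}\mathbf c$, where the $e_t$ are independent standard normal variables and $\xi$ is an independent symmetric random sign. The $\bve_t$ are independent Gaussian vectors and have mean zero given the whole factor process, but (A3) fails. We have
\[
\hat\bY=(\ba_1+\xi\mathbf c)\ba_1^\top+O_p(p/\sqrt n),
\]
so $\hat\bS$ lies in $\R^{\cV_1}$ and its angle with the line of $\bq_1$ tends to $\arctan(1/2)$. By the Rayleigh quotient argument above, an accurate vector would equal $\pm\hat\bS$, which is too far from $\bq_1$.

\section{Conclusion}\label{sec:con}

The consistency of the sparse-group estimator follows from two facts about the error in the loading space. It is small in Euclidean norm on the rows that carry loadings, and it is small entrywise on the other rows. The first fact gives the rate, and the second gives the zeros. Like the original result, Theorem \ref{thm} does not show that a particular algorithm reaches the local minimizer it describes.

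\appendix

\section{Proof of Theorem 1}\label{app:proof}

\begin{proof}
We use Lemmas \ref{lem:prob} and \ref{lem:gap} of Appendix \ref{app:lemmas}. All assertions are understood to hold with probability tending to one. Recall that $\rho=O(\tau)$ and $R\gg\tau$.

We argue by induction on $i$. Assume that $\tilde\bs_k\in\R^{\cT}$ and $\tilde\bs_k=\bs_k+O_p(\rho)$ for all $k<i$, which is vacuous for $i=1$, and drop the subscript $i$. Then $\bB=\bB^0+O_p(\rho)$, so $\bB\bq=\bs+O_p(\rho)$ by \eqref{eq:q} and (A4). Let $\bz$ be the vector that Lemma \ref{lem:prob} provides for $\bs$. It vanishes on $\cT$, so it is orthogonal to $\R^{\cV}$ and satisfies $\bB\bz=\bz$. Hence
\begin{equation}\label{eq:grad}
\bB\hat\bN\bB\bq=\bz+O_p(\rho),\qquad \|\bz\|_\infty=O_p(\tau).
\end{equation}

Define
\[
\mu=\min\big\{\|\hat\bN\bB\bv\|_2^2:\ \bv\in\R^{\cV},\ \|\bB\bv\|_2=1\big\},\qquad
\bG=\bB(\hat\bN-\mu\bI)\bB .
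\]
The minimum is attained, because $\bB\bv$ ranges over the unit sphere of a nonzero subspace. Let $\hat\bq$ attain it, with $\hat\bq^\top\bq\ge0$. We have $0\le\mu\le1$. Taking $\bv=\bq/\|\bB\bq\|_2$ and using \eqref{eq:grad} gives $\mu=O_p(\rho)$. Since $\bB^0\bN\bB^0=\bN$ and $\hat\bN=\bN+o_p(1)$,
\begin{equation}\label{eq:G}
\|\bG\|_2\le1,\qquad \bG=\bN+o_p(1),\qquad \bG\bq=\bz+O_p(\rho).
\end{equation}
By the definition of $\mu$, the form $\bv^\top\bG\bv$ is nonnegative on $\R^{\cV}$ and vanishes at $\hat\bq$. Its zeros in $\R^{\cV}$ therefore form a subspace $\mathcal K$, and $\bd^\top\bG\bv=0$ for all $\bd\in\R^{\cV}$ and $\bv\in\mathcal K$.

\medskip\noindent
\textbf{Part 1}: $\hat\bq=\bq+O_p(\rho)$ and $\hat\cV=\cV$.

Write any $\bv\in\mathcal K$ as $a\bq+\bd$, with $\bd\in\R^{\cV}$ orthogonal to $\bq$. By Lemma \ref{lem:gap}, \eqref{eq:G} and $\bd^\top\bz=0$,
\[
\big(\theta^2-o_p(1)\big)\|\bd\|_2^2\le\bd^\top\bG\bd=-a\,\bd^\top\bG\bq\le|a|\,\|\bd\|_2\,O_p(\rho),
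\]
where the $o_p$ and $O_p$ terms do not depend on $\bv$. Thus $\|\bd\|_2\le|a|\,O_p(\rho)$. In particular $a=0$ forces $\bv=\bzero$, so $\mathcal K$ is the line through $\hat\bq$.

For $\bv=\hat\bq$ we get $\hat\bq=a\{\bq+O_p(\rho)\}$ with $a>0$, and $1=\|\bB\hat\bq\|_2=a\{1+O_p(\rho)\}$. Hence $\hat\bq=\bq+O_p(\rho)$. It follows that $\|\hat\bq-\bq\|_2<R<b_1$, so the support of $\hat\bq$ is exactly $\cV$. Also, $\tilde\bs=\bB\hat\bq$ lies in $\R^{\cT}$ and equals $\bs+O_p(\rho)$, as the induction requires.

\medskip\noindent
\textbf{Part 2}: $\hat\bq$ is the unique minimizer within distance $R$ of $\bq$.

Let $\|\bv-\bq\|_2\le R$. For $j\in\cV$ we have $|v_j|\ge b_1-R\ge\gamma\lambda_1$. For a group $g$ that meets $\cV$ we have $\|\bv_{[g]}\|_2\ge\sqrt{|g|}\,b_2-R\ge\gamma\sqrt{|g|}\,\lambda_2$. These penalty terms are therefore constant on the ball. For $j\notin\cV$ we have $|v_j|\le R\le\gamma\lambda_1$, and the remaining group terms are nonnegative. Hence
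\begin{equation}\label{eq:pen}
\Pi(\bv)\ge\Pi(\bq)+\frac{\lambda_1}2\|\bv_{[-\cV]}\|_1,\qquad \Pi(\hat\bq)=\Pi(\bq).
\end{equation}
If $\bv$ is also feasible, then
\[
\|\hat\bN\bB\bv\|_2^2-\mu=\bv^\top\bG\bv
=\bv_{[\cV]}^\top\bG\bv_{[\cV]}+\bv_{[-\cV]}^\top\bG(\bv+\bv_{[\cV]}).
\]
Both $\bv$ and $\bv_{[\cV]}$ are within distance $R$ of $\bq$. So, by \eqref{eq:G},
\[
\|\bG(\bv+\bv_{[\cV]})\|_\infty\le2R+2\|\bG\bq\|_\infty\le\lambda_1/4+O_p(\tau)\le\lambda_1/3 .
\]
Together these give, for all feasible $\bv$ in the ball,
\[
F(\bv)-F(\hat\bq)\ge\bv_{[\cV]}^\top\bG\bv_{[\cV]}+\frac{\lambda_1}6\|\bv_{[-\cV]}\|_1\ge0 .
\]
Equality forces $\bv\in\mathcal K$, so $\bv=\pm\hat\bq$. Every point of the ball has positive inner product with $\bq$, since $R<b_1\le\|\bq\|_2$, and therefore $\bv=\hat\bq$. Finally, $\hat\bq$ is interior to the ball, so it is a local minimizer of \eqref{eq:obj}. As $r$ is fixed, the theorem follows.
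\end{proof}

\section{Lemmas}\label{app:lemmas}

We use three textbook facts. The first is Weyl's inequality $\sigma_k(\bY+\bDelta)\le\sigma_k(\bY)+\|\bDelta\|_2$ for the $k$-th largest singular value. The second is that orthogonal projectors of equal rank satisfy $\|\hat\bN-\bN\|_2=\|\hat\bN(\bI-\bN)\|_2$. Both are in \citet{stewart1990}. The third is the inequality of \citet{davydov1968}: if $X$ and $X'$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, then $|\mathrm{Cov}(X,X')|\le C\alpha^{1-2/\nu}(\E|X|^\nu\,\E|X'|^\nu)^{1/\nu}$ for an absolute constant $C$.

\begin{lemma}\label{lem:alg}
Suppose that $\cM(\bY)=\cM(\bA)$, and put $\bDelta=\hat\bY-\bY$ and $\eta=\|\bDelta\|_2/\|\bY\|_{\min}$. Then $\|\hat\bN-\bN\|_2\le2\eta$. For every unit vector $\bs\in\cM(\bA)$, with $\by=\bY^\top\bM^+\bs$,
\[
\|\hat\bN\bs+\bN\hat\bY\by\|_2\le4\eta^2 .
\]
\end{lemma}

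\begin{proof}
We have $\bY\by=\bs$, $\|\by\|_2\le\|\bY\|_{\min}^{-1}$ and $\|\bM^+\|_2=\|\bY\|_{\min}^{-2}$. Since $\bY$ has rank $r$, Weyl's inequality gives
\[
\|\hat\bN\hat\bY\|_2=\sigma_{r+1}(\hat\bY)\le\|\bDelta\|_2,\qquad
\|\hat\bN\hat\bY\hat\bY^\top\|_2=\sigma_{r+1}^2(\hat\bY)\le\|\bDelta\|_2^2 .
\]
Thus $\hat\bN\bs=\hat\bN\hat\bY\by-\hat\bN\bDelta\by$ has norm at most $2\eta$ for every such $\bs$, which proves the first claim. Adding $\bN\hat\bY\by=\bN\bDelta\by$ gives the identity
\[
\hat\bN\bs+\bN\hat\bY\by=\hat\bN\hat\bY(\hat\bY-\bDelta)^\top\bM^+\bs+(\bN-\hat\bN)\bDelta\by .
\]
Each of the two terms on the right has norm at most $2\eta^2$.
\end{proof}

\begin{lemma}\label{lem:prob}
Assume (A1)--(A5) and $\tau=o(1)$. Then $\hat\bN=\bN+o_p(1)$. For every nonrandom unit vector $\bs\in\cM(\bA)$, there is a random vector $\bz$ that vanishes on $\cT$ and satisfies
\[
\hat\bN\bs=\bz+O_p(\rho),\qquad\|\bz\|_\infty=O_p(\tau).
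\]
\end{lemma}

\begin{proof}
Put $\kappa=m^{1-\delta}$, so that $\kappa\le m\le rp$. Let $\mathcal H_t$ be generated by the factor process and $\bve_{t+1},\dots,\bve_n$. By (A3), given $\mathcal H_t$, each $\varepsilon_{t,j}$ satisfies the same exponential bound, and so has mean zero and variance at most $\sigma^2$. Hence $\bSigma_x(h)=\bA\bSigma_f(h)\bA^\top$, and (A5) gives $\cM(\bY)=\cM(\bA)$ and $\|\bY\|_{\min}\ge\sqrt c\,\kappa$. By (A2)--(A4), $\E\|\bx_t\|_2^2=O(p)$ and $\E\|\bx_{t[\cT]}\|_2^2=O(m)$.

\emph{The remainder.} The $h$-th block of $\bDelta$ is
\[
\bA\big\{\hat\bSigma_f(h)-\bSigma_f(h)\big\}\bA^\top
+\frac1{n-h}\sum_t\bA\bff_t\bve_{t+h}^\top+\frac1{n-h}\sum_t\bve_t\bx_{t+h}^\top .
\]
By (A1), (A2) and Davydov's inequality, each entry of $\hat\bSigma_f(h)$ has variance $O(1/n)$. The first term is therefore $O_p(\kappa/\sqrt n)$. In each of the two sums, corresponding entries of different summands are orthogonal in $L^2$, as one sees by conditioning on $\mathcal H_s$, where $s$ is the earliest noise index involved. Each summand has expected squared Frobenius norm $O(p^2)$, so both averages are $O_p(p/\sqrt n)$. Hence
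\begin{equation}\label{eq:eta}
\eta=O_p\big(p/(\kappa\sqrt n)\big),\qquad \eta^2=O_p(\rho)=o_p(1).
\end{equation}
The first claim now follows from Lemma \ref{lem:alg}.

\emph{The linear term.} Since $\bN\bx_t=\bN\bve_t$, we have $\bN\hat\bY\by=\bN\bzeta$, where
\[
\bzeta=\sum_{t<n}c_t\bve_t,\qquad
c_t=\sum_{h=1}^{\min(h_0,\,n-t)}\frac{\bx_{t+h}^\top\by_h}{n-h},\qquad
\by_h=\bSigma_x(h)^\top\bM^+\bs .
\]
The blocks $\by_h$ of $\by$ lie in $\cM(\bA)\subset\R^{\cT}$ and have norm $O(1/\kappa)$. Thus $c_t$ involves only the coordinates in $\cT$, and $W=\sum_tc_t^2$ satisfies
\[
\E W=O(\omega),\qquad \omega=\frac m{n\kappa^2}=\frac{m^{2\delta-1}}n .
\]
Since $c_t$ is $\mathcal H_t$-measurable, integrating out $\bve_1,\bve_2,\dots$ in this order gives, for all $j$ and real $a$,
\[
\E\zeta_j^2\le\sigma^2\,\E W,\qquad \E\exp\big(a\zeta_j-\sigma^2a^2W/2\big)\le1 .
\]
The first bound yields $\bzeta_{[\cT]}=O_p(\sqrt{m\omega})=O_p(\rho)$. By the second bound, Markov's inequality and a union bound over $j$ and the two signs, for each $a>0$,
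\[
P\big(a\|\bzeta\|_\infty>\sigma^2a^2W/2+2\log p\big)\le2/p .
\]
Taking $a=\sqrt{(\log p)/\omega}$ gives $\|\bzeta\|_\infty=O_p\big(m^\delta\sqrt{(\log p)/(mn)}\big)$, which is $O_p(\tau)$ in both regimes.

Set $\bz=-\bzeta_{[-\cT]}$. It is orthogonal to $\cM(\bA)$, so $\bN\bz=\bz$. By Lemma \ref{lem:alg} and \eqref{eq:eta},
\[
\hat\bN\bs=-\bN\bzeta+O_p(\rho)=\bz-\bN\bzeta_{[\cT]}+O_p(\rho)=\bz+O_p(\rho).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gap}
Under (A6), $\bd^\top\bN\bd\ge\theta^2\|\bd\|_2^2$ for every $\bd\in\R^{\cV_i}$ orthogonal to $\bq_i$.
\end{lemma}

\begin{proof}
Write $\cV=\cV_i$. On $\R^{\cV}$ we have $\bd^\top\bN\bd=\|\bd\|_2^2-\|\bS_{[\cV]}^\top\bd\|_2^2$. Since $\bS_{[\cV]}^\top\bS_{[\cV]}=\bI-\bS_{[-\cV]}^\top\bS_{[-\cV]}$, each squared singular value of $\bS_{[\cV]}$ is $1$ or at most $1-\theta^2$. So each eigenvalue of this form is $0$ or at least $\theta^2$.

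It remains to show that its null space $\cM(\bA)\cap\R^{\cV}$ is the line through $\bq_i$. If it were larger, it would contain a nonzero combination $\bv$ of the other $r-1$ columns. Subtracting a suitable multiple of $\bv$ from $\ba_i$ would then give a basis with fewer nonzero entries, contrary to the choice of $\bA$.
\end{proof}

\end{document}
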